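# The Optimal Trade-Off among Stages, Speed and Accuracy in Linear Multi-Stage Distributed Average Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed average tracking by identical linear time-invariant agents that have $n$ stages and are diffusively coupled, under an input delay, independent packet drops and reference noise. Chen, Chen, Guo, Hua and Chen bounded the relative stationary error of the expected states by $(\alpha/(\alpha+\epsilon\lambda_2))^n$, where $\epsilon\lambda_2$ is less than the normalized spectral gap $\mu$ of the expected network. Here the smallest worst-case error is found exactly for every even $n$, among all such protocols whose means converge with factor $1-\alpha$ on every network with a given spectral upper bound. It is strictly smaller than the earlier bound and is at most $2(\alpha/(\alpha+2\sqrt\mu))^n$. The optimal gains use a lower bound on the gap. For even $n$ and drop probabilities bounded away from one, a second design attains the same square-root law in mean square, with a smaller constant in front of $\sqrt\mu$. The converse rests on a sharp determinant inequality for stable matrix pencils.

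## I. Introduction

In distributed average tracking (DAT), each agent measures one reference signal and must follow the average of all the references by communicating with its neighbors. A multi-stage algorithm gives each agent $n$ states. Its quality is described by the number of stages, the speed at which initialization errors are forgotten, and the stationary tracking error. This paper asks how small the error can be once the other two are fixed.

A survey of DAT is given in [2]. A damping factor was used in [3] to remove initialization errors at the price of a stationary error, and a cascade of damped filters was introduced in [4] to reduce that error. The cascade was accelerated in [5] by a second-order diffusion that stores the previous estimate. Feedforward cascades [6] and Chebyshev iterations [7] are closely related. Zero stationary error can be obtained with other resources. Proportional-integral estimators [8] keep an undamped internal mode and slow down as the connectivity decreases, while ADMM-based estimators [9] store a variable for each neighbor.

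The closest work is that of Chen, Chen, Guo, Hua and Chen [1], who equipped the cascade with predictors and Kalman filters to tolerate delay, packet drops and noise. Their main theorem states that

$$
\|\boldsymbol x^{n,*}-\bar r^*\mathbf 1\|\le\Big(\frac{\alpha}{\alpha+\epsilon\lambda_2}\Big)^n\|\tilde{\boldsymbol r}^*\|,\qquad \epsilon<\frac1{2\bar d_{\max}}. \tag{1}
$$

Here $\boldsymbol x^{n,*}$ is the limit of the expected last stage, and $\bar r^*$ and $\tilde{\boldsymbol r}^*$ are the average and the disagreement of the limiting expected references. The numbers $\lambda_2$ and $\bar d_{\max}$ are the algebraic connectivity and the maximal degree of the expected network. The convergence factor is at best $1-\alpha$. Two questions remain. To the author's knowledge, the best bound achievable with $n$ stages at this speed has not been determined. Moreover, (1) concerns expectations and does not control the fluctuations caused by the drops.

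This paper treats both questions for the plant of [1], with the same number of stages and the same packet size. The protocols considered are linear, time-invariant, identical at all agents and diffusively coupled. Their means must converge with factor $1-\alpha$ whenever the expected Laplacian has norm at most $\Lambda$. Let its nonzero eigenvalues lie in $[\mu\Lambda,\Lambda]$, and put

$$
\gamma=\operatorname{arsinh}\sqrt{\frac{\mu}{1-\mu}}+\operatorname{arsinh}\Big(\frac{2-\alpha}{\alpha}\sqrt{\frac{\mu}{1-\mu}}\Big). \tag{2}
$$

The results are as follows.

1. The factor in (1) can be replaced by $1/\cosh n\gamma$ for even $n$, and no protocol in the class has a smaller worst-case factor for any $n$ (Theorem 1). In effect, $\epsilon\lambda_2<\mu$ is replaced by $2\sqrt\mu$.
2. For even $n$ and drop probabilities bounded away from one, the relative root-mean-square error can be made at most $2(\alpha/(\alpha+c\sqrt\mu))^n$, where $c>0$ depends only on the largest drop probability (Theorem 2). Corollary 1 gives a range in which this form is optimal.
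3. On a fixed network in which an agent can lose all its packets, the order $\alpha^n$ cannot be improved in root mean square, even with integral action (Theorem 3).

Unlike the gains in [1], the new gains use a lower bound on $\lambda_2$. The convergence of the means does not rely on that bound being correct. Speed always refers to the asymptotic convergence factor, and transient peaks are not optimized.

Several tools are borrowed. The second-order recursion in Section IV-A is that of Golub and Varga [10], and the extremal polynomials are of the classical Chebyshev–Markov–Bernstein type [11]. The splitting of the Poisson kernel in Lemma 3 is inspired by one-sided approximation theory [12]. Square-root rates governed by effective resistances are known for accelerated randomized gossip [13], on which recursion (12) is modeled. The main new ingredients are the determinant inequality of Lemma 3 and the detuned cascade (13).

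Section II collects preliminaries and Section III states the problem. The algorithms are designed in Section IV and analyzed in Section V. Section VI evaluates the bounds on two networks, and Section VII concludes.

## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$. For a random vector, $\|\boldsymbol y\|_{\rm ms}=(\mathbb E\|\boldsymbol y\|^2)^{1/2}$. The all-ones vector is $\mathbf 1$, the $j$th coordinate vector is $\boldsymbol e_j$, and $\operatorname{spr}$ denotes the spectral radius. For $\boldsymbol r\in\mathbb R^N$, write $\bar r=\mathbf 1^{\rm T}\boldsymbol r/N$ and $\tilde{\boldsymbol r}=\boldsymbol r-\bar r\mathbf 1$. For a stable scalar filter $G$, $\|G\|_{H_2}^2$ is the sum of squares of its impulse response. Throughout, $0<\alpha<1$ and

$$\rho=1-\alpha,\qquad a=\frac{\alpha^2}{4\rho}.$$

### B. Graph Theory

A *network* is a connected undirected graph on $N\ge2$ nodes with a drop probability $p_e\in[0,1)$ on each edge $e=\{i,j\}$. The indicator $\theta_e(k)=\theta_{ij}(k)=\theta_{ji}(k)$ equals $0$ with probability $p_e$ and $1$ otherwise, independently over edges and times. It is zero for non-neighbors. With $\boldsymbol d_e=\boldsymbol e_i-\boldsymbol e_j$, the actual and expected Laplacians are

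$$
\widetilde L(k)=\sum_e\theta_e(k)\boldsymbol d_e\boldsymbol d_e^{\rm T},\qquad \overline L=\sum_e(1-p_e)\boldsymbol d_e\boldsymbol d_e^{\rm T}.
$$

The eigenvalues of $\overline L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le2\bar d_{\max}$, with orthonormal eigenvectors $\boldsymbol v_1,\dots,\boldsymbol v_N$. The effective resistance of an edge is

$$R_e=\sum_{s\ge2}\frac{(\boldsymbol d_e^{\rm T}\boldsymbol v_s)^2}{\lambda_s}.$$

Since $\overline L\succeq(1-p_e)\boldsymbol d_e\boldsymbol d_e^{\rm T}$, one has $R_e\le1/(1-p_e)$.

### C. Trigonometric Polynomials

The Bernstein–Szegő inequality [14] states that a real trigonometric polynomial $Q$ of degree at most $l$ satisfies $Q'^2+l^2Q^2\le l^2\|Q\|_\infty^2$. It has the following classical consequence.

**Lemma 1.** *If $Q$ is also even, $\|Q\|_\infty\le1$ and $0\le l\varphi\le\pi$, then $Q(0)-Q(\varphi)\le1-\cos l\varphi$.*

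*Proof.* For any real trigonometric polynomial $P$ of degree at most $l$ with $\|P\|_\infty<1$, the inequality shows that $\arccos P$ is $l$-Lipschitz. By scaling, every $P$ of degree at most $l$ satisfies

$$\|P(\cdot+\varphi)-P\|_\infty\le2\sin(l\varphi/2)\|P\|_\infty.$$

Applying this twice gives $2Q(0)-Q(\varphi)-Q(-\varphi)\le4\sin^2(l\varphi/2)$, which is the claim. ∎

## III. Problem Description

As in [1], agent $i$ has $n$ stages $\boldsymbol x_i=(x_i^1,\dots,x_i^n)^{\rm T}$, a known input delay $\tau$, and a noisy reference:

$$
\begin{aligned}
\boldsymbol x_i(k+1)&=\boldsymbol x_i(k)+\boldsymbol u_i(k-\tau),\\
r_i(k+1)&=r_i(k)+v_i(k)+w_i(k),\qquad z_i(k)=h_ir_i(k)+\vartheta_i(k).
\end{aligned} \tag{3}
$$

Here $h_i>0$, and the input $v_i$ is deterministic and known to agent $i$. The noises $w_i(k)$ and $\vartheta_i(k)$ are centered Gaussian variables, and the initial conditions have finite second moments. The noises, the drops and the initial conditions are mutually independent.

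**Assumption 1.** (i) $\mathbb E\boldsymbol r(k)$ converges to a vector $\boldsymbol r^*$. (ii) The noise variances lie between two positive constants.

Each agent computes the Kalman estimate $\hat r_i(k)$ of its reference. It also computes the standard predictor

$$\hat{\boldsymbol x}_i(k)=\boldsymbol x_i(k)+\sum_{l=1}^\tau\boldsymbol u_i(k-l),$$

which equals $\boldsymbol x_i(k+\tau)$. As in [1], the filter and the predictor are not counted as stages.

An *$n$-stage protocol* consists of matrices $A,K\in\mathbb R^{n\times n}$ and vectors $\boldsymbol b,\boldsymbol g\in\mathbb R^n$. Agent $i$ broadcasts the $n$ numbers $\boldsymbol m_i=K\hat{\boldsymbol x}_i+\boldsymbol g\hat r_i$. Since $\hat{\boldsymbol x}_i(k+1)=\hat{\boldsymbol x}_i(k)+\boldsymbol u_i(k)$, it can choose its input so that

$$
\hat{\boldsymbol x}_i(k+1)=A\hat{\boldsymbol x}_i(k)+\boldsymbol b\hat r_i(k)-\sum_j\theta_{ij}(k)\big(\boldsymbol m_i(k)-\boldsymbol m_j(k)\big). \tag{4}
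$$

The output is the vector $\boldsymbol x^n=(x_1^n,\dots,x_N^n)^{\rm T}$ of last stages. The static gain of the protocol is

$$
F(\lambda)=\boldsymbol e_n^{\rm T}(I-A+\lambda K)^{-1}(\boldsymbol b-\lambda\boldsymbol g). \tag{5}
$$

Fix $0<\underline\lambda<\Lambda$ and put $\mu=\underline\lambda/\Lambda$. Let $\mathcal N$ be the class of networks, of any size, with $\underline\lambda\le\lambda_2$ and $\lambda_N\le\Lambda$.

**Definition 1.** A protocol is *admissible* if $\operatorname{spr}(A-\lambda K)\le\rho$ for all $\lambda\in[0,\Lambda]$ and $F(0)=1$.

The first condition says that the means forget their initial values with factor $\rho$ on every network with $\lambda_N\le\Lambda$, however poorly connected. The second says that equal references are tracked without bias, as any bound of the form (1) requires.

With exact prediction, the algorithm of [1] is the protocol with $K=\epsilon I$, $\boldsymbol b=\alpha\boldsymbol e_1$, $\boldsymbol g=0$, and $A$ bidiagonal with diagonal $\rho$ and subdiagonal $\alpha$. Its gain is $(\alpha/(\alpha+\epsilon\lambda))^n$. It is admissible for $\Lambda=2\bar d_{\max}$ whenever $\alpha\le1/2$.

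**Definition 2.** A protocol is *mean-square stable* on a network if, with zero input, the second moments of (4) decay exponentially. In that case, extend the drops to negative times. For a constant input $\hat{\boldsymbol r}\equiv\boldsymbol r$, system (4) then has a stationary solution, whose last stage is $H(k)\boldsymbol r$ for a random matrix $H(k)$. The *mean-square gain* is the least $\delta$ such that

$$\|H(k)\boldsymbol r-\bar r\mathbf 1\|_{\rm ms}\le\delta\|\tilde{\boldsymbol r}\|\quad\text{for all }\boldsymbol r\in\mathbb R^N.$$

It is infinite if the protocol is not mean-square stable.

The objective is to minimize, over admissible protocols, the worst case over $\mathcal N$ of the relative error in (1) and of the mean-square gain.

## IV. Algorithm Design

In each design $n=2m$, and the stages are grouped into $m$ sections. Section $j$ consists of $\boldsymbol q^j,\boldsymbol y^j\in\mathbb R^N$, the predicted stages $2j-1$ and $2j$ of all agents, and $\boldsymbol y^0=\hat{\boldsymbol r}$. Every update below is affine in $\widetilde L(k)$ with scalar coefficients, so it has the form (4).

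### A. Design for the Mean Error

Write $\zeta=\lambda/\Lambda$. For $\zeta\in[\mu,1]$, let

$$
W(\zeta)=\big(\sqrt{1-\zeta}+\mathrm i\sqrt{\zeta-\mu}\big)\big(\sqrt{(\mu+a)(1-\zeta)}+\mathrm i\sqrt{(1+a)(\zeta-\mu)}\big).
$$

Then $|W|^2=(1-\mu)^2(a+\zeta)$, and $\psi(\zeta)=\arg W(\zeta)$ increases from $0$ to $\pi$. The real part of $W$ is affine, and its imaginary part is a constant multiple of $\sqrt{(1-\zeta)(\zeta-\mu)}$. Hence, for every $n\ge1$, $\frac12(W^n+\overline W^n)$ is a polynomial in $\zeta$ of degree at most $n$.

To evaluate this polynomial at $\zeta=0$, replace $W$ and $\overline W$ by

$$
(1\pm\sqrt\mu)\big(\sqrt{\mu+a}\pm\sqrt{(1+a)\mu}\big)=(1-\mu)\sqrt a\,e^{\pm\gamma}.
$$

The equality follows from (2) and $(1+a)/a=(2-\alpha)^2/\alpha^2$. Dividing by the value at $0$ gives a polynomial $\Pi$ of degree at most $n$ with

$$
\Pi(0)=1,\qquad \frac{\Pi(\zeta)}{(1+\zeta/a)^{n/2}}=\frac{\cos n\psi(\zeta)}{\cosh n\gamma}\quad(\mu\le\zeta\le1). \tag{6}
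$$

Its zeros $\zeta_1,\dots,\zeta_n$ are determined by $\psi(\zeta_l)=(2l-1)\pi/(2n)$.

With $T(k)=I-2\widetilde L(k)/\Lambda$, the first algorithm is

$$
\begin{aligned}
\boldsymbol q^j(k+1)&=2\rho T(k)\boldsymbol q^j(k)-\rho\boldsymbol y^j(k)+c_{j0}\boldsymbol y^{j-1}(k),\\
\boldsymbol y^j(k+1)&=\rho\boldsymbol q^j(k)+\big(c_{j1}I+c_{j2}T(k)\big)\boldsymbol y^{j-1}(k).
\end{aligned} \tag{7}
$$

The coefficients are defined by the following identity, in which $t=1-2\zeta$:

$$
\rho c_{j0}+(1-2\rho t)(c_{j1}+c_{j2}t)=\alpha^2\Big(1-\frac{\zeta}{\zeta_{2j-1}}\Big)\Big(1-\frac{\zeta}{\zeta_{2j}}\Big). \tag{8}
$$

They are obtained by dividing the right-hand side by $1-2\rho t$ with remainder.

### B. Design for the Mean-Square Error

Algorithm (7) is designed for the criterion of [1] and is not claimed to be mean-square stable. For the mean-square criterion, let $\bar R$ be an upper bound on $\max_ep_eR_e$. If all $p_e\le p<1$, one may take $\bar R=p/(1-p)$. Set

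$$
\varepsilon=\frac1{16(1+\Lambda)},\qquad \omega=\frac1{16(1+\bar R)},\qquad \nu=\sqrt{\frac{\varepsilon\omega\underline\lambda}2}. \tag{9}
$$

Define the random linear map

$$
\mathcal M_{\beta,w}(k)(\boldsymbol y,\boldsymbol q)=\big(\boldsymbol y+\boldsymbol q-\varepsilon\widetilde L(k)\boldsymbol y,\ \ \boldsymbol q+\beta\boldsymbol y-\varepsilon w\widetilde L(k)\boldsymbol y\big). \tag{10}
$$

With $\{\cdot\}$ denoting the fractional part, let

$$
\omega_j=\frac\omega2\big(1+\{j\sqrt2\}\big). \tag{11}
$$

Write $X^j=(\boldsymbol y^j,\boldsymbol q^j)$. If $\alpha>\nu/40$, the second algorithm is

$$
X^j(k+1)=\frac{\mathcal M_{\nu^2,\omega}(k)\big(\rho X^j(k)+\alpha X^{j-1}(k)\big)}{1+\nu},\qquad X^0=(\hat{\boldsymbol r},\nu\hat{\boldsymbol r}). \tag{12}
$$

If $\alpha\le\nu/40$, it is

$$
X^j(k+1)=\rho\,\mathcal M_{0,\omega_j}(k)X^j(k)+\Big(0,\ \frac{\alpha^2}\rho\boldsymbol y^{j-1}(k)\Big). \tag{13}
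$$

Each section of (13) is a lightly damped oscillator that attenuates a constant disagreement by a factor of order $\alpha^2/\nu^2$. Identical sections would pass the fluctuations caused by the drops through the same resonance repeatedly. The choice (11) keeps the resonances apart within every run of consecutive sections.

## V. Convergence Analysis

The first lemma accounts for the delay and the reference noise.

**Lemma 2.** *Let Assumption 1 hold, let the protocol be admissible, and let $\lambda_N\le\Lambda$. Then*

$$\boldsymbol x^{n,*}:=\lim_{k\to\infty}\mathbb E\boldsymbol x^n(k)=F(\overline L)\boldsymbol r^*.$$

*If the mean-square gain is at most $\delta<\infty$, then*

$$
\limsup_{k\to\infty}\frac{\|\boldsymbol x^n(k)-\bar r(k)\mathbf 1\|_{\rm ms}}{\|\tilde{\boldsymbol r}(k)\|_{\rm ms}}\le\delta. \tag{14}
$$

*Proof.* Let $k_i$ be the current Kalman gain. In one step, the error $\hat r_i-r_i$ is multiplied by $1-k_ih_i$ and receives a centered noise of bounded variance. By Assumption 1(ii), the multiplier stays in a compact subset of $[0,1)$. Hence the error has bounded second moment and its mean tends to zero.

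The matrix $\widetilde L(k)$ is independent of the predicted states and the estimates at time $k$. The component of the mean of (4) along $\boldsymbol v_s$ therefore has the stable state matrix $A-\lambda_sK$ and the input vector $\boldsymbol b-\lambda_s\boldsymbol g$. Its input converges to $\boldsymbol v_s^{\rm T}\boldsymbol r^*$, which proves the first claim.

For the second claim, put $\hat{\boldsymbol r}(k)=0$ for $k<0$. Up to a term that decays in mean square,

$$\boldsymbol x^n(k+\tau)=\sum_{l\ge1}G(k,l)\hat{\boldsymbol r}(k-l).$$

The matrices $G(k,l)$ depend only on the drops, their second moments decay exponentially in $l$, and $\sum_lG(k,l)=H(k)$. Also, $\|\hat{\boldsymbol r}(k-l)-\boldsymbol r(k+\tau)\|_{\rm ms}\le Cl$ with $C$ independent of $k$ and $l$. By independence, $\boldsymbol x^n(k+\tau)-H(k)\boldsymbol r(k+\tau)$ is bounded in mean square.

Conditioning on $\boldsymbol r(k+\tau)$ shows that the numerator of (14) is at most $\delta\|\tilde{\boldsymbol r}(k)\|_{\rm ms}+O(1)$. The denominator tends to infinity because the process noise accumulates. ∎

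The next lemma limits the attenuation that the denominator of $F$ can provide. It is the key to the converse.

**Lemma 3.** *Suppose that $\operatorname{spr}(A-\lambda K)\le\rho$ on $[0,\Lambda]$, and let $\chi(\lambda)=\det(I-A+\lambda K)$. Then*

$$
0<\frac{\chi(\Lambda\zeta)}{\chi(0)}\le\Big(1+\frac\zeta a\Big)^{n/2}\qquad(0\le\zeta\le1). \tag{15}
$$

*Proof.* Let

$$M(\theta)=\rho^{-1}\big(A-\Lambda\sin^2(\theta/2)K\big),\qquad Q_l(\theta)=\frac1n\operatorname{tr}M(\theta)^l.$$

The eigenvalues of $M(\theta)$ lie in the closed unit disc. Thus $Q_l$ is a real even trigonometric polynomial of degree at most $l$, bounded by $1$. Fix $\varphi\in(0,\pi]$ with $\zeta=\sin^2(\varphi/2)$; the case $\zeta=0$ is trivial.

Call an absolutely convergent real series $f(\theta)=\sum_{l\ge0}f_l\cos l\theta$ *good* if

$$
\sum_lf_l\big(Q_l(0)-Q_l(\varphi)\big)\le f(0)-f(\varphi).
$$

Nonnegative combinations of good functions are good. There are two basic examples.

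(a) By Lemma 1, $\cos l\theta$ is good whenever $l\varphi\le\pi$.

(b) A function $f$ with its maximum at $0$ and its minimum at $\varphi$ is good. Indeed, $\sum_lf_lQ_l(\theta)$ is the average of the harmonic extension $\operatorname{Re}\sum_lf_lz^l$ over the eigenvalues $z$ of $M(\theta)$. It therefore lies between $\min f$ and $\max f$.

It is shown next that, for $0<\sigma<1$, the Poisson kernel

$$P_\sigma(\theta)=\frac{1-\sigma^2}{|1-\sigma e^{\mathrm i\theta}|^2}=1+2\sum_{l\ge1}\sigma^l\cos l\theta$$

is good. Let $d=\lfloor\pi/\varphi\rfloor$. Since $d\varphi\le\pi<(d+1)\varphi$, there are $c,c'\ge0$ with

$$1+ce^{\mathrm id\varphi}+c'e^{\mathrm i(d+1)\varphi}=0.$$

For $\varphi=\pi$, take $c=1$ and $c'=0$. The function

$$
S(\theta)=\big|1+ce^{\mathrm id\theta}+c'e^{\mathrm i(d+1)\theta}\big|^2=\sum_{l=0}^{d+1}s_l\cos l\theta
$$

is nonnegative, vanishes at $\varphi$, and has coefficients $s_l\ge0$. Put $S_\sigma=\frac12\sum_ls_l(\sigma^l+\sigma^{-l})>0$. The identity

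$$\tfrac12(\sigma^l+\sigma^{-l})-\cos l\theta=\frac{|1-\sigma^le^{\mathrm il\theta}|^2}{2\sigma^l}$$

gives

$$
S_\sigma P_\sigma(\theta)=S(\theta)P_\sigma(\theta)+\sum_{l=1}^{d+1}s_l\frac{1-\sigma^2}{2\sigma^l}\Big|\sum_{j=0}^{l-1}\sigma^je^{\mathrm ij\theta}\Big|^2.
$$

The first term on the right is nonnegative, vanishes at $\varphi$ and is largest at $0$, so it is good by (b). The second term is a cosine polynomial of degree at most $d$ with nonnegative coefficients, so it is good by (a). Hence $P_\sigma$ is good, that is,

$$
\sum_{l\ge1}\sigma^l\big(Q_l(0)-Q_l(\varphi)\big)\le\sum_{l\ge1}\sigma^l(1-\cos l\varphi).
$$

Divide by $\sigma$ and integrate over $(0,\rho)$. Since $\det(I-\rho M(\theta))=\exp\big(-n\sum_{l\ge1}\rho^lQ_l(\theta)/l\big)$, the determinants are positive and

$$
\frac1n\log\frac{\chi(\Lambda\zeta)}{\chi(0)}\le\log\frac{|1-\rho e^{\mathrm i\varphi}|}{1-\rho}.
$$

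Finally, $|1-\rho e^{\mathrm i\varphi}|^2=\alpha^2+4\rho\zeta=\alpha^2(1+\zeta/a)$. ∎

The main result can now be stated.

**Theorem 1.** *Let Assumption 1 hold, and let $\gamma$ be given by (2).*

*(i) For even $n$, algorithm (7) is admissible, and on every network in $\mathcal N$,*

$$
\|\boldsymbol x^{n,*}-\bar r^*\mathbf 1\|\le\frac{\|\tilde{\boldsymbol r}^*\|}{\cosh n\gamma}\le2\Big(\frac{\alpha}{\alpha+2\sqrt\mu}\Big)^n\|\tilde{\boldsymbol r}^*\|. \tag{16}
$$

*(ii) For every $n\ge1$ and every admissible $n$-stage protocol, there is a network in $\mathcal N$ on which, for every $\boldsymbol r^*$,*

$$\|\boldsymbol x^{n,*}-\bar r^*\mathbf 1\|\ge\frac{\|\tilde{\boldsymbol r}^*\|}{\cosh n\gamma}.$$

*Proof.* (i) For (7), the matrix $A-\lambda K$ is block triangular. Each diagonal block has the characteristic polynomial $z^2-2\rho tz+\rho^2$, where $t=1-2\zeta\in[-1,1]$. All eigenvalues therefore have modulus $\rho$.

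Solving the equilibrium equations shows that the static gain of section $j$ is

$$
\frac{\rho c_{j0}+(1-2\rho t)(c_{j1}+c_{j2}t)}{1-2\rho t+\rho^2}.
$$

The denominator is $\alpha^2(1+\zeta/a)$. By (8), $F(\Lambda\zeta)=\Pi(\zeta)/(1+\zeta/a)^{n/2}$. Thus (6) gives $F(0)=1$ and $|F|\le1/\cosh n\gamma$ on $[\underline\lambda,\Lambda]$. Lemma 2 yields the first inequality in (16). The second follows from $e^{\operatorname{arsinh}u}\ge1+u$, which gives $e^\gamma\ge1+2\sqrt\mu/\alpha$.

(ii) By Cramer's rule, $F\chi$ is a real polynomial of degree at most $n$. Let $P(\zeta)=F(\Lambda\zeta)\chi(\Lambda\zeta)/\chi(0)$, so that $P(0)=1$. Suppose that $|F|<1/\cosh n\gamma$ throughout $[\underline\lambda,\Lambda]$. Lemma 3 then gives

$$
|P(\zeta)|<\frac{(1+\zeta/a)^{n/2}}{\cosh n\gamma}\qquad(\mu\le\zeta\le1).
$$

By (6), $\Pi-P$ takes nonzero values of alternating sign at the $n+1$ points where $n\psi$ is a multiple of $\pi$. It thus has $n$ zeros in $(\mu,1)$ and another at $0$. This is impossible for a nonzero polynomial of degree at most $n$.

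Hence $|F(\lambda)|\ge1/\cosh n\gamma$ for some $\lambda\in[\underline\lambda,\Lambda]$. Take a complete graph with $N\ge\max\{2,\lambda\}$ and $1-p_e=\lambda/N$. All nonzero eigenvalues of $\overline L$ equal $\lambda$, so Lemma 2 gives $\boldsymbol x^{n,*}-\bar r^*\mathbf 1=F(\lambda)\tilde{\boldsymbol r}^*$. ∎

To compare with (1), take $\Lambda=2\bar d_{\max}$ and $\underline\lambda=\lambda_2$, which gives $\mu<1$ whenever $N\ge3$. Then $\epsilon\lambda_2<\mu$, and the addition formula for $\cosh$ gives

$$
\cosh n\gamma\ge(\cosh\gamma)^n\ge\Big(1+\frac{2-\alpha}{\alpha}\cdot\frac{\mu}{1-\mu}\Big)^n>\Big(1+\frac{\epsilon\lambda_2}\alpha\Big)^n.
$$

The first bound in (16) is therefore strictly smaller than (1) for all gains allowed in [1]. As $\alpha\to1$, it becomes the classical Chebyshev bound.

For odd $n$, the optimum lies between $1/\cosh n\gamma$ and $1/\cosh((n-1)\gamma)$. The upper bound is obtained by appending a stage that copies the preceding one.

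The mean-square analysis uses the following energy estimate. Put $\ell_s=\varepsilon\lambda_s$, and let $y_s=\boldsymbol v_s^{\rm T}\boldsymbol y$ denote the modal components of a vector $\boldsymbol y$.

**Lemma 4.** *Consider a network in $\mathcal N$ with $\max_ep_eR_e\le\bar R$. Let $(\beta,w)$ be $(\nu^2,\omega)$ or $(0,\omega_j)$. For $s\ge2$, let $M_s$ be the $2\times2$ matrix by which $\mathbb E\mathcal M_{\beta,w}$ acts on $(y_s,q_s)$. There are positive definite quadratic forms $V_s$ such that*

$$
V_s(y,q)\ge\frac{y^2}2,\qquad V_s(1,q)\le1+\frac{2q^2}{\ell_s\omega}\ \ (q\ge0),\qquad V_s\big(M_s(y,q)\big)\le V_s(y,q)-\ell_sy^2. \tag{17}
$$

*For deterministic $\boldsymbol y$, the vector $\boldsymbol\xi=\varepsilon(\widetilde L(k)-\overline L)\boldsymbol y$ satisfies*

$$
\sum_{s\ge2}\Big(1+\frac{2\omega}{\ell_s}\Big)\mathbb E\xi_s^2\le\frac14\sum_{s\ge2}\ell_sy_s^2. \tag{18}
$$

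*Moreover, $\mathcal V(X)=\sum_{s\ge2}V_s(y_s,q_s)$ satisfies $\mathbb E\mathcal V(\mathcal M_{\beta,w}(k)X)\le\mathcal V(X)$ for every deterministic $X=(\boldsymbol y,\boldsymbol q)$.*

*Proof.* Write $\ell=\ell_s\le1/16$ and $w'=w-\beta/\ell$. By (9) and (11), $w'\in[\omega/2,\omega]$. The mean map is

$$M_s(y,q)=\big((1-\ell)y+q,\ q-\ell w'y\big).$$

Put $d=1-\ell+\ell w'\in[15/16,1]$ and $\kappa=(1+d)/(2\ell w')$, and define

$$V_s(y,q)=y^2-yq+\kappa q^2.$$

Since $1\le\kappa\le2/(\ell\omega)$, this form is positive definite and the first two inequalities in (17) hold. Expansion gives

$$
V_s\big(M_s(y,q)\big)-V_s(y,q)=-\ell\Big(1+d-\frac{w'(3+d)}2\Big)y^2\le-\ell y^2.
$$

By independence of the edges,

$$\mathbb E\xi_s^2=\varepsilon^2\sum_ep_e(1-p_e)(\boldsymbol d_e^{\rm T}\boldsymbol y)^2(\boldsymbol d_e^{\rm T}\boldsymbol v_s)^2.$$

The left-hand side of (18) therefore equals

$$
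\varepsilon\sum_e(1-p_e)(\boldsymbol d_e^{\rm T}\boldsymbol y)^2\,p_e(2\varepsilon+2\omega R_e).
$$

By (9), $p_e(2\varepsilon+2\omega R_e)\le1/4$, which proves (18).

Finally, $\mathcal M_{\beta,w}(k)X$ differs from its mean by $-(\boldsymbol\xi,w\boldsymbol\xi)$. By (17) and (18), this adds at most $\frac14\sum_s\ell_sy_s^2$ to the expected energy. The mean map removes at least $\sum_s\ell_sy_s^2$. ∎

**Theorem 2.** *Let $n$ be even. The algorithm of Section IV-B is admissible. On every network in $\mathcal N$ with $\max_ep_eR_e\le\bar R$, its zero-input response is bounded in $\|\cdot\|_{\rm ms}$ by $\rho^k$ times a polynomial in $k$, and its mean-square gain is at most*

$$
\delta=2\Big(\frac\alpha{\alpha+\nu/9}\Big)^n,\qquad \nu=\sqrt{\frac{\underline\lambda}{512(1+\Lambda)(1+\bar R)}}. \tag{19}
$$

*Under Assumption 1, (14) holds with this $\delta$.*

*Proof.* **Stability.** For $\lambda\in[0,\Lambda]$ and $\ell=\varepsilon\lambda$, the modal eigenvalues of the mean of (10) are $1+u$, where

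$$u^2+\ell u+\ell w-\beta=0.$$

Nonreal eigenvalues have squared modulus $1-\ell+\ell w-\beta\le1$. Real roots satisfy $u(u+\ell)\le\beta$, so $-\ell-\sqrt\beta\le u\le\sqrt\beta$. The spectral radius is thus at most $1+\sqrt\beta$, and the diagonal blocks of (12) and (13) have spectral radius at most $\rho$.

At $\lambda=0$, the map $\mathcal M_{\nu^2,\omega}/(1+\nu)$ fixes $(1,\nu)$, and each section of (13) has static gain $1$. Both algorithms are therefore admissible.

The network averages evolve independently of the drops, with matrix $A$. On the disagreement subspace, Lemma 4 shows that each diagonal block multiplies $(\mathbb E\mathcal V)^{1/2}$ by at most $\rho$ per step. The couplings between sections are bounded. Variation of constants and induction over the sections give the stated decay.

Now fix a constant input $\boldsymbol r$ and consider the stationary solution. The average of $\boldsymbol y^m$ is $\bar r$, so it remains to bound $\|\tilde{\boldsymbol y}^m\|_{\rm ms}$.

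**The case $\alpha>\nu/40$.** Put $E_j=(\mathbb E\mathcal V(X^j))^{1/2}$. Lemma 4 and the triangle inequality give

$$(1+\nu)E_j\le\rho E_j+\alpha E_{j-1},\qquad\text{so}\qquad E_j\le\frac{\alpha}{\alpha+\nu}E_{j-1}.$$

Since $2\nu^2\le\ell_s\omega$, (17) gives $E_0^2\le2\|\tilde{\boldsymbol r}\|^2$. Consequently,

$$
\|\tilde{\boldsymbol y}^m\|_{\rm ms}\le\sqrt2E_m\le2(1+\nu/\alpha)^{-m}\|\tilde{\boldsymbol r}\|.
$$

For $0\le t\le40$, one has $1+t\ge(1+t/9)^2$. This proves (19) in the present case.

**The case $\alpha\le\nu/40$.** Let $\boldsymbol\xi^j(k)=\varepsilon(\widetilde L(k)-\overline L)\boldsymbol y^j(k)$. This is a stationary martingale difference sequence, so its values at different times are uncorrelated. Fix $s\ge2$ and let $z$ be the forward shift. Eliminating $\boldsymbol q^j$ from (13) gives

$$
\chi_j(z)\,y_s^j=\alpha^2y_s^{j-1}-B_j(z)\,\xi_s^j,
$$

where

$$
\chi_j(z)=(z-\rho)(z-\rho+\rho\ell_s)+\rho^2\ell_s\omega_j,\qquad B_j(z)=\rho(z-\rho+\rho\omega_j).
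$$

It follows that

$$
y_s^j=\frac{\alpha^{2j}\,\boldsymbol v_s^{\rm T}\boldsymbol r}{\chi_1(1)\cdots\chi_j(1)}-\sum_{i=1}^jG_{ij}(z)\xi_s^i,\qquad G_{ij}=\frac{\alpha^{2(j-i)}B_i}{\chi_i\cdots\chi_j}. \tag{20}
$$

At time $k\ge1$, the impulse response of $B_i/\chi_l$ is $\rho^k$ times the first coordinate of $M_s^{k-1}(1,\omega_i)$, where $M_s$ is the matrix of section $l$. Summing the last inequality of (17) along this trajectory gives

$$
\ell_s\|B_i/\chi_l\|_{H_2}^2\le V_s(1,\omega_i)\le1+\frac{2\omega}{\ell_s}. \tag{21}
$$

The differences $\chi_{l'}-\chi_l=\rho^2\ell_s(\omega_{l'}-\omega_l)$ do not depend on $z$. Hence $G_{ij}$ has the following expansion with constant coefficients:

$$
G_{ij}=\sum_{l=i}^j\frac{B_i}{\chi_l}\prod_{\substack{i\le l'\le j\\ l'\ne l}}\frac{\alpha^2}{\rho^2\ell_s(\omega_{l'}-\omega_l)}. \tag{22}
$$

To bound the coefficients, let $h=j-i\ge1$. If $1\le d\le h$ and $d'$ is the integer nearest to $d\sqrt2$, then

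$$|d\sqrt2-d'|=\frac{|2d^2-d'^2|}{d\sqrt2+d'}\ge\frac1{4h}.$$

The numbers $\{l\sqrt2\}$, $i\le l\le j$, are therefore separated by at least $1/(4h)$. For the one of rank $u\in\{0,\dots,h\}$, the product of its distances to the others is at least $u!(h-u)!/(4h)^h$. The reciprocals of these products sum to at most $(8h)^h/h!\le22^h$.

Put $\eta=\alpha^2/(\rho\nu)^2$. Since $\ell_s\omega/2\ge\nu^2$, (21) and (22) give

$$
\ell_s\|G_{ij}\|_{H_2}^2\le(22\eta)^{2(j-i)}\Big(1+\frac{2\omega}{\ell_s}\Big). \tag{23}
$$

For $i=j$, this is (21).

Let $D_j=\big(\sum_{s\ge2}\ell_s\mathbb E(y_s^j)^2\big)^{1/2}$ and $D=\sqrt{\varepsilon\underline\lambda}\,\|\tilde{\boldsymbol r}\|$. One has $\chi_l(1)\ge\rho^2\ell_s\omega/2$, and $\ell^{1-2j}$ decreases in $\ell$ for $j\ge1$. The constant term of (20) therefore contributes at most $\eta^jD$ to $D_j$. By (23) and (18), the term containing $\boldsymbol\xi^i$ contributes at most $\frac12(22\eta)^{j-i}D_i$. The triangle inequality gives

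$$
D_j\le\eta^jD+\frac12\sum_{i=1}^j(22\eta)^{j-i}D_i.
$$

Move the term $i=j$ to the left. The numbers $D_j'=D_j/(22\eta)^j$ then satisfy $D_j'\le D+\sum_{1\le i<j}D_i'$, so $D_j'\le2^jD$. Since $\rho>0.99$ in the present case,

$$
\|\tilde{\boldsymbol y}^m\|_{\rm ms}\le\frac{D_m}{\sqrt{\varepsilon\underline\lambda}}\le(44\eta)^m\|\tilde{\boldsymbol r}\|\le\Big(\frac{7\alpha}\nu\Big)^n\|\tilde{\boldsymbol r}\|.
$$

For $\alpha\le\nu/40$, one has $7\alpha/\nu\le\alpha/(\alpha+\nu/9)$. This proves (19). The last assertion follows from Lemma 2. ∎

If all $p_e\le p<1$, then $\Lambda\ge2(1-p)$, and the choice $\bar R=p/(1-p)$ gives $\nu\ge(1-p)\sqrt{\mu/768}$. The constants have not been optimized, so (19) is numerically smaller than (1) only on poorly connected networks. Its form, however, cannot be improved.

**Corollary 1.** *Let $n$ be even, $\Lambda\ge4$ and $\mu\le1/2$. Let $\delta^\star$ be the infimum, over admissible $n$-stage protocols, of the worst mean-square gain on networks in $\mathcal N$ with all $p_e\le1/2$. Then*

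$$
\Big(\frac\alpha{\alpha+17\sqrt\mu}\Big)^n\le\delta^\star\le2\Big(\frac\alpha{\alpha+\sqrt\mu/325}\Big)^n.
$$

*Proof.* The upper bound is Theorem 2 with $\bar R=1$, for which $\nu^2\ge\mu/1280$.

For the lower bound, $\mathbb EH(k)=F(\overline L)$, so the mean-square gain is at least $|F(\lambda_2)|$. Every $\lambda\in[\underline\lambda,\Lambda]$ occurs as $\lambda_2$ of a network in the stated class. For $\lambda>2$, use the complete graph with $N=\lceil\lambda\rceil$ and $1-p_e=\lambda/N$. For $\lambda\le2$, use a path with a common success probability in $[1/2,1]$. This is possible because the connectivities $4\sin^2(\pi/(2N))$ of lossless paths decrease from $2$ to $0$ with successive ratios at most $2$, while $\lambda_N\le4$.

The proof of Theorem 1(ii) now gives $\delta^\star\ge1/\cosh n\gamma\ge e^{-n\gamma}$. Let $u=\sqrt{\mu/(1-\mu)}\le\min\{1,\sqrt{2\mu}\}$. Since $e^{\operatorname{arsinh}t}\le1+2t$,

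$$e^\gamma\le(1+2u)\Big(1+\frac{2(2-\alpha)}\alpha u\Big)\le1+\frac{12u}\alpha\le1+\frac{17\sqrt\mu}\alpha.\qquad∎$$

The last result concerns a single network, to which the gains may be tuned. It does not require admissibility, so undamped internal modes such as those in [8] are allowed.

**Theorem 3.** *Consider an $n$-stage protocol in which the last stage of an isolated agent with constant input $r$ satisfies $\limsup_k|\hat x^n(k)-r|^{1/k}\le\rho$, for every $r$ and every initial state. Run it on any network with a constant input $\hat{\boldsymbol r}\equiv\boldsymbol r$. Let $\pi_i=\prod_{e\ni i}p_e$ be the probability that agent $i$ loses all its packets in one step. Then*

$$
\limsup_{k\to\infty}\|x_i^n(k)-\bar r\|_{\rm ms}\ge\Big(\frac{\alpha\sqrt{\pi_i}}{1-\rho\pi_i}\Big)^n|r_i-\bar r|. \tag{24}
$$

*Proof.* Assume $\pi_i>0$, and put $\sigma=\sqrt{\pi_i}$ and $\Delta=r_i-\bar r$. The outputs of an isolated agent, over all initial states and constant inputs, form a shift-invariant space of dimension at most $n+1$. This space contains the constant sequences, as limits of shifts. Its decaying elements therefore form a shift-invariant space $\mathcal H$ of dimension at most $n$. On $\mathcal H$, the shift has spectral radius at most $\rho$.

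Suppose that agent $i$ receives a packet at step $k-1$ and none in the next $t$ steps. Then $\hat x_i^n(k+t)-\bar r=\Delta+f(t)$, where $f\in\mathcal H$ is determined by $\hat{\boldsymbol x}_i(k)$. For a fixed value of $k+t$, these events are disjoint. Summing over $1\le k\le k_1$ and $0\le t\le t_1$ gives

$$
\sum_{k=1}^{k_1+t_1}\mathbb E\big(\hat x_i^n(k)-\bar r\big)^2\ge k_1(1-\sigma^2)\min_{f\in\mathcal H}\sum_{t=0}^{t_1}\sigma^{2t}\big(\Delta+f(t)\big)^2.
$$

Divide by $k_1$, let $k_1\to\infty$, and then let $t_1\to\infty$. The minima converge to the minimum of the full series because $\mathcal H$ is finite-dimensional. The square of the left-hand side of (24) is thus at least

$$(1-\sigma^2)\min_{f\in\mathcal H}\|\Phi_f\|^2,\qquad \Phi_f(z)=\sum_{t\ge0}\big(\Delta+f(t)\big)\sigma^tz^t,$$

where the norm is that of the Hardy space of the unit disc.

There are numbers $z_1,\dots,z_n$ with $|z_l|\le\rho\sigma$ such that

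$$
\Phi_f(z)=\frac\Delta{1-\sigma z}+\frac{U(z)}{\prod_l(1-z_lz)},\qquad \deg U<n.
$$

Let $B(z)=\prod_l(z-\bar z_l)/(1-z_lz)$. On the unit circle, $B$ times the conjugate of the second term equals $z^n\overline{U(z)}/\prod_l(1-z_lz)$. This function extends analytically to the disc and vanishes at $0$. The second term is therefore orthogonal to $B(z)/(1-\sigma z)$.

Consequently, the inner product of $\Phi_f$ with $B(z)/(1-\sigma z)$ has modulus $|\Delta B(\sigma)|/(1-\sigma^2)$. The latter function has squared norm $1/(1-\sigma^2)$, so the Cauchy–Schwarz inequality gives

$$(1-\sigma^2)\|\Phi_f\|^2\ge\Delta^2|B(\sigma)|^2.$$

Each factor of $B(\sigma)$ has modulus at least

$$\frac{\sigma-|z_l|}{1-\sigma|z_l|}\ge\frac{\alpha\sigma}{1-\rho\sigma^2},$$

which proves (24). ∎

Theorem 3 also shows that (1) cannot be read as a mean-square bound. Take two agents with drop probability $p$, and let $\alpha=1/2$ and $\epsilon=1/(4(1-p))$. The factor in (1) is $2^{-n}$ for every $p$. By (24), the relative root-mean-square error is at least $(\sqrt p/(2-p))^n$, which tends to $1$ as $p\to1$.

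## VI. Numerical Example

The values below are evaluations of the formulas, not simulations. Consider a path on $N$ nodes with $p_e=1/2$, so that $\Lambda=2\bar d_{\max}=2$ and $\mu=\sin^2(\pi/(2N))$. Take $n=10$. The first row is the example of [1].

| $N$ | $\alpha$ | Factor in (1) as $\epsilon\to1/2$ | Optimal factor $1/\cosh n\gamma$ |
|---|---|---|---|
| 4 | 0.5 | $7.7\times10^{-2}$ | $1.0\times10^{-6}$ |
| 100 | 0.01 | $0.78$ | $1.5\times10^{-8}$ |

With the gain $\epsilon=1/8$ used in [1], the factor in the first row is $0.49$. In the second row, (1) would need about 740 stages to match the ten stages of (7).

These figures concern the mean. For an end node of the four-node path, the factor in (24) is $5.4\times10^{-4}$, so the mean and mean-square criteria already differ on this small network.

## VII. Conclusion

This paper has studied how accurately identical, diffusively coupled, linear time-invariant agents can track an average with a given number of stages and a given convergence factor. The findings are as follows.

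- For admissible protocols with an even number of stages, the smallest worst-case relative error of the stationary mean is exactly $1/\cosh n\gamma$. It is governed by the square root of the spectral gap.
- For even $n$ and drop probabilities bounded away from one, the square-root law can also be achieved in mean square, in the presence of input delay and reference noise.
- When an agent can lose all its packets, each stage can gain at most one power of $\alpha$ in root mean square.

The exact optimum for odd $n$, the exact mean-square optimum, and the optimum when the convergence factor is required only on $\mathcal N$ are not determined here.
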